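# The Multi-Product News-Vendor Minimizing Conditional Value-at-Risk: Explicit Orders under a Common Demand Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Gotoh and Takano showed that, for one product, the conditional value-at-risk (CVaR) of the net loss or of the total cost is minimized by a weighted average of two demand quantiles. We extend this solution to any number of products with different prices and shortage penalties, when the orders are unconstrained and all demands are monotone functions of one random factor. For arbitrary integrable marginal distributions, an optimal order is given by a max–min formula in quantiles. The formula also covers the mean-CVaR model. Under a monotonicity condition, which every location–scale family satisfies, the CVaR solution has a closed form: the products with one pivotal critical ratio order between two quantiles, and every other product orders a single quantile. For a linear factor model with independent product-specific noise, we give an approximate solution determined by one scalar and bound its excess CVaR. Under regularity conditions, this bound stays constant when the assortment is replicated.

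**Keywords:** news-vendor problem, conditional value-at-risk (CVaR), multiple products, comonotone demands, mean-risk model

## 1 Introduction

Consider a shop which must fix the orders of many perishable products each morning, before any demand is seen. A manager who maximizes the expected profit can treat the products one at a time. A manager who is concerned with the worst days cannot, because a day is good or bad for the shop as a whole. The same weather may leave one product unsold and another out of stock.

For a single product, the risk-averse problem is well understood. Gotoh and Takano [11, Propositions 3.3 and 3.5] minimize the CVaR in closed form. Ahmed, Çakmak and Shapiro [1], Choi and Ruszczyński [6], and Arıkan and Fichtinger [2] treat coherent and spectral risk measures, and Besbes and Rieger [5] study learning from data.

Much less is known for multiple products, for which [11] gives a linear program. The closest later work is that of Choi, Ruszczyński and Zhao [7]. They derive closed-form approximations for many products with *independent* demands, prove that risk aversion has no effect in the limit, and compare the orders under dependence with those under independence. When only moments are known, Li, Mao and Valimoradi [13] obtain exact orders in a worst-case model which splits into single-product problems, and Liu et al. [14] treat mean-covariance ambiguity. For a known demand distribution, we know of no earlier exact formula in which a general number of different products interact through the CVaR.

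In this paper, we give such formulas for unconstrained orders when one factor drives the demands.

1. If the demands are monotone in the factor, a max–min formula solves the problem for arbitrary integrable marginals (Proposition 3.3). It also holds for the mean-CVaR model and, under an integrability condition, for other optimized certainty equivalents [4].
2. Under a further monotonicity condition, the CVaR solution has a closed form which contains both formulas of [11] (Proposition 3.4). If the marginal quantile functions are also continuous, the mean-CVaR model reduces to one monotone scalar equation (Proposition 4.1).
3. If the demands are linear in the factor and carry independent noise, a one-parameter order is nearly optimal under the assumptions of Section 4.2 (Proposition 4.2 and Corollary 4.3).

Several ideas are borrowed. Reading an optimal order as a quantile under a reweighted distribution follows [1], and the splitting of an aggregate order is the comonotone decomposition of [9]. Our formula resembles the max–min formula of isotonic regression [3], and its proof raises a set of prices as in the auction of [8]. Averaging out the noise is the large-portfolio idea of credit risk [10].

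Section 2 sets up the model, and Section 3 proves the two main formulas. Section 4 treats the mean-CVaR model and noisy demand. Section 5 states what remains open.

## 2 News-Vendor Problem with Multiple Products

### 2.1 Notation

For each product $i\in N:=\{1,\dots,n\}$, we use the following symbols.

- $\xi_i$: demand (random variable)
- $x_i$: order quantity (decision variable)
- $q_i,c_i,r_i,s_i$: selling price, cost, salvage value and shortage penalty per unit

**Assumption 2.1** $r_i<c_i<q_i$ and $s_i\ge0$ for all $i\in N$.

Put $E_i:=c_i-r_i$, $U_i:=q_i+s_i-c_i$, $V_i:=q_i-c_i$ and $W_i:=E_i+U_i$. We call $U_i/W_i$ the *critical ratio*. We write $[z]^+:=\max\{z,0\}$, and $|\cdot|$ denotes the Lebesgue measure of a set. For a level $\beta\in(0,1)$, let

$$a(\theta):=(1-\beta)\theta,\qquad b(\theta):=\beta+(1-\beta)\theta .$$

### 2.2 Net Loss, Total Cost and the Common Factor

Both loss functions of [11] have the form

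$$\mathcal L(\mathbf x,\boldsymbol\xi)=\sum_{i\in N}\big(E_ix_i-A_i\xi_i+W_i[\xi_i-x_i]^+\big).\tag{1}$$

With $B_i:=W_i-A_i$, the *net loss* (negative profit) has $(A_i,B_i)=(E_i+V_i,\,s_i)$, and the *total cost* has $(A_i,B_i)=(E_i,U_i)$. We use only that $E_i,U_i>0$ and $A_i,B_i\ge0$. For one product with an invertible distribution function $F$, the CVaR minimizer of [11] is

$$x^*=\frac AW\,F^{-1}\big(a(U/W)\big)+\frac BW\,F^{-1}\big(b(U/W)\big).\tag{2}$$

Except in Section 4.2, we assume the following.

**Assumption 2.2** $\xi_i=d_i(R)$ for all $i\in N$, where $R$ is uniform on $(0,1)$ and each $d_i:(0,1)\to\mathbb R$ is nondecreasing and integrable.

Thus $d_i$ is a quantile function of $\xi_i$, and the marginals are arbitrary integrable distributions, possibly with atoms. A product with *nonincreasing* $d_i$ is covered as well. Replacing $(x_i,\xi_i)$ by $(-x_i,-\xi_i)$ and exchanging $E_i\leftrightarrow U_i$ and $A_i\leftrightarrow B_i$ leaves its loss unchanged.

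Let $\tau_1<\dots<\tau_m$ be the distinct critical ratios, and let $N_k$ be the class of products with ratio $\tau_k$. Set $\tau_0:=0$, $\tau_{m+1}:=1$ and $p_k:=\tau_{k+1}-\tau_k$ for $k=0,\dots,m$. Define

$$D_k:=\sum_{i\in N_k}W_id_i,\qquad H_0:=-\sum_{i\in N}A_id_i,\qquad H_k:=H_{k-1}+D_k\quad(k=1,\dots,m).$$

Up to a constant, $H_k(R)$ is the loss on a day when exactly the first $k$ classes run out of stock.

The *aggregate order* of class $k$ is $y_k:=\sum_{i\in N_k}W_ix_i$. We call $(x_i)_{i\in N_k}$ a *split* of $y_k$ if there is one $v\in(0,1)$ with $d_i(v-)\le x_i\le d_i(v+)$ for all $i\in N_k$. Whenever $D_k(v-)\le y_k\le D_k(v+)$, linear interpolation between the vectors $(d_i(v-))_i$ and $(d_i(v+))_i$ gives a split. If $N_k=\{i\}$, the split is simply $x_i=y_k/W_i$.

## 3 Minimization of CVaR for Multiple Products

### 3.1 Conditional Value-at-Risk and Optimality Conditions

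By [15], the $\beta$-CVaR of the loss is

$$\phi_\beta(\mathbf x)=\min_{\alpha\in\mathbb R}\Big\{\alpha+\frac1{1-\beta}\mathbb E[\mathcal L(\mathbf x,\boldsymbol\xi)-\alpha]^+\Big\}.\tag{3}$$

We solve the more general problem

$$\underset{\mathbf x\in\mathbb R^n,\ \alpha\in\mathbb R}{\text{minimize}}\quad \alpha+\mathbb E\,u\big(\mathcal L(\mathbf x,\boldsymbol\xi)-\alpha\big),\tag{4}$$

which minimizes an optimized certainty equivalent [4].

**Assumption 3.1** The function $u:\mathbb R\to\mathbb R$ is convex and nondecreasing, and its right derivative $u'$ satisfies $u'(-\infty)<1<u'(+\infty)$. Moreover, $\mathbb E\,u(C+C\sum_i|\xi_i|)<\infty$ for every $C>0$.

The CVaR corresponds to $u(z)=[z]^+/(1-\beta)$, for which the assumption always holds.

We change variables to $\boldsymbol\pi=(\pi_0,\dots,\pi_m)$ by setting

$$\pi_0:=\alpha-\sum_{k=1}^m(1-\tau_k)y_k,\qquad \pi_k:=\pi_{k-1}+y_k .$$

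This is a linear bijection between $(\alpha,\mathbf y)$ and $\boldsymbol\pi$, and $\alpha=\sum_kp_k\pi_k$. Define

$$Y_{\boldsymbol\pi}(v):=H_0(v)-\pi_0+\sum_{k=1}^m[D_k(v)-y_k]^+,\qquad \Psi(\boldsymbol\pi):=\sum_{k=0}^mp_k\pi_k+\int_0^1u(Y_{\boldsymbol\pi}(v))\,dv .$$

We have $\sum_{i\in N_k}E_ix_i=(1-\tau_k)y_k$ and $\sum_{i\in N_k}W_i[d_i-x_i]^+\ge[D_k-y_k]^+$. For a split, the inequality is an equality almost everywhere, because the differences $d_i(v)-x_i$ have a common sign. Hence the objective of (4) is at least $\Psi(\boldsymbol\pi)$, with equality when every class uses a split. Note also that

$$Y_{\boldsymbol\pi}\ge H_k-\pi_k\qquad(k=0,\dots,m).\tag{5}$$

A *cut* is a vector $\mathbf v$ with $0=v_0<v_1<\dots<v_m<v_{m+1}=1$.

**Lemma 3.2** *The minimizers of $\Psi$ form a nonempty compact set. A vector $\boldsymbol\pi$ is a minimizer if and only if there are a cut $\mathbf v$ and an integrable function $\zeta$ such that*

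$$\zeta\in\partial u(Y_{\boldsymbol\pi})\ \text{a.e.},\qquad \int_{v_k}^{v_{k+1}}\zeta=p_k\ \ (0\le k\le m),\qquad D_k(v_k-)\le y_k\le D_k(v_k+)\ \ (1\le k\le m).\tag{6}$$

*In that case $Y_{\boldsymbol\pi}=H_k-\pi_k$ on $(v_k,v_{k+1})$. Each $y_k$ has a split, and any choice of splits, together with $\alpha=\sum_kp_k\pi_k$, solves (4).*

**Proof.** In the variables $(\alpha,\mathbf y)$,

$$Y_{\boldsymbol\pi}=H_0-\alpha+\sum_k\big\{(1-\tau_k)y_k+[D_k-y_k]^+\big\}.$$

So $\Psi$ is convex, and it is finite by Assumption 3.1. The function $M(\mathbf y):=\int_0^1(Y_{\boldsymbol\pi}+\alpha)$ tends to infinity with $\|\mathbf y\|$, since $0<\tau_k<1$. The condition on $u'$ gives $u(z)\ge z+\delta|z|-C$ for some $\delta,C>0$. Hence $\Psi\ge M(\mathbf y)+\delta|M(\mathbf y)-\alpha|-C$, which proves the first claim.

The subdifferential of a finite convex integral functional on a Euclidean space consists of the integrals of measurable subgradient selections [16]. By the chain rule, $0\in\partial\Psi$ therefore holds if and only if there are $\zeta\in\partial u(Y_{\boldsymbol\pi})$ and functions $\chi_k$ with

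$$\mathbf 1\{D_k<y_k\}\le\chi_k\le\mathbf 1\{D_k\le y_k\},\qquad \int_0^1\zeta=1,\qquad\int_0^1\zeta\chi_k=\tau_k .$$

Condition (6) implies this, with $\chi_k:=\mathbf 1_{(0,v_k)}$.

Conversely, the sets $\{D_k<y_k\}$ and $\{D_k\le y_k\}$ are initial intervals of $(0,1)$, and $\zeta\ge0$. So some $v_k$ between their right endpoints satisfies $\int_0^{v_k}\zeta=\tau_k$. These points form a cut because the $\tau_k$ increase strictly, and (6) follows.

On $(v_k,v_{k+1})$, we have $D_l\ge y_l$ for $l\le k$ and $D_l\le y_l$ for $l>k$. This gives $Y_{\boldsymbol\pi}=H_k-\pi_k$ there. The last claim follows from the comparison of (4) with $\Psi$ above. □

### 3.2 Unconstrained Minimization for Arbitrary Marginals

For $0\le v<w\le1$, define the threshold

$$T_k(v,w):=\sup\Big\{t\in\mathbb R\ \Big|\ \int_v^wu'\big(H_k(z)-t\big)\,dz\ge p_k\Big\},\qquad\sup\emptyset:=-\infty .$$

For the CVaR, this is a quantile of $H_k$ on the interval $(v,w)$:

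$$T_k(v,w)=\sup\big\{t\ \big|\ \,|\{z\in(v,w):H_k(z)\ge t\}|\ge(1-\beta)p_k\big\}.$$

For a cut $\mathbf v$, put

$$\Gamma_{kj}(\mathbf v):=\sum_{l=j+1}^kD_l(v_l+)\quad(j\le k),\qquad \Gamma_{kj}(\mathbf v):=-\sum_{l=k+1}^jD_l(v_l-)\quad(j>k).$$

**Proposition 3.3** *Under Assumptions 2.1, 2.2 and 3.1, define*

$$\pi_k^*:=\sup_{\text{cuts }\mathbf v}\ \min_{0\le j\le m}\big\{T_j(v_j,v_{j+1})+\Gamma_{kj}(\mathbf v)\big\}\qquad(k=0,\dots,m).\tag{7}$$

*Then $\boldsymbol\pi^*$ is finite and is the componentwise largest minimizer of $\Psi$. Problem (4) is solved by $\alpha^*=\sum_kp_k\pi_k^*$ and any splits of $y_k^*=\pi_k^*-\pi_{k-1}^*$. In particular, if the critical ratios are distinct and the products are numbered in increasing order of them, then*

$$x_k^*=\frac{\pi_k^*-\pi_{k-1}^*}{E_k+U_k}\qquad(k=1,\dots,n).$$

**Proof.** *Step 1: every minimizer $\boldsymbol\pi$ satisfies $\boldsymbol\pi\le\boldsymbol\pi^*$.* Take $\mathbf v$ and $\zeta$ from Lemma 3.2. On $(v_j,v_{j+1})$ we have $\zeta\le u'(H_j-\pi_j)$, so $\pi_j\le T_j(v_j,v_{j+1})$. The last condition in (6) gives $\pi_k-\pi_j\le\Gamma_{kj}(\mathbf v)$ for all $j$ and $k$. Adding the two inequalities and minimizing over $j$ yields $\pi_k\le\pi_k^*$.

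*Step 2: some minimizer satisfies $\boldsymbol\pi\ge\boldsymbol\pi^*$.* Choose a minimizer $\boldsymbol\pi$ with the largest value of $\sum_j\pi_j$, and suppose that $\pi_k<\pi_k^*$ for some $k$. Then there are a cut $\mathbf w$ and a real number $t$ such that

$$\pi_k<t<T_j(w_j,w_{j+1})+\Gamma_{kj}(\mathbf w)\quad\text{for all }j .$$

Put $t_j:=t-\Gamma_{kj}(\mathbf w)$. Since $t_j<T_j(w_j,w_{j+1})$ and $u'$ is nondecreasing,

$$\int_{w_j}^{w_{j+1}}u'(H_j-t_j)\ge p_j\qquad(j=0,\dots,m).\tag{8}$$

Also, $t_j-t_{j-1}$ equals $D_j(w_j+)$ for $j\le k$, and it equals $D_j(w_j-)$ for $j>k$.

We have $t_k=t>\pi_k$. Let $I=\{e,\dots,f\}$ be the maximal interval of indices containing $k$ on which $t_j>\pi_j$. Let $\delta:=\min_{j\in I}(t_j-\pi_j)>0$. If $e\ge1$, then $t_{e-1}\le\pi_{e-1}$, and so

$$D_e(w_e+)=t_e-t_{e-1}\ge y_e+\delta .$$

If $f<m$, then $t_{f+1}\le\pi_{f+1}$, and so

$$D_{f+1}(w_{f+1}-)=t_{f+1}-t_f\le y_{f+1}-\delta .$$

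Let $\boldsymbol\pi'$ be obtained by adding $\delta$ to $\pi_j$ for all $j\in I$. This changes at most two terms of $Y_{\boldsymbol\pi}$.

- It raises $y_e$ by $\delta$, or raises $\pi_0$ by $\delta$ if $e=0$. The corresponding term falls by exactly $\delta$ on $(w_e,1)$ and rises nowhere.
- If $f<m$, it lowers $y_{f+1}$ by $\delta$. The corresponding term is unchanged on $(0,w_{f+1})$ and rises by at most $\delta$ elsewhere.

Hence $Y_{\boldsymbol\pi'}=Y_{\boldsymbol\pi}-\delta$ on $(w_e,w_{f+1})$, and $Y_{\boldsymbol\pi'}\le Y_{\boldsymbol\pi}$ almost everywhere outside this interval. For $j\in I$, inequality (5) gives $Y_{\boldsymbol\pi}-\delta\ge H_j-t_j$. Therefore

$$u(Y_{\boldsymbol\pi})-u(Y_{\boldsymbol\pi}-\delta)\ge\delta\,u'(Y_{\boldsymbol\pi}-\delta)\ge\delta\,u'(H_j-t_j).$$

Using this on $(w_j,w_{j+1})$ together with (8), we obtain

$$\Psi(\boldsymbol\pi')-\Psi(\boldsymbol\pi)\le\delta\sum_{j\in I}\Big(p_j-\int_{w_j}^{w_{j+1}}u'(H_j-t_j)\Big)\le0 .$$

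So $\boldsymbol\pi'$ is a minimizer with a larger sum, which is a contradiction. Thus $\boldsymbol\pi=\boldsymbol\pi^*$, and Lemma 3.2 completes the proof. □

Formula (7) contains a supremum over $m$ points, but it separates into one-dimensional steps. Start from $\Lambda_0^-(w):=T_0(0,w)$ and $\Lambda_m^+(v):=T_m(v,1)$, and put

$$\Lambda_k^-(w):=\sup_{0<v<w}\min\{\Lambda_{k-1}^-(v)+D_k(v+),\ T_k(v,w)\},$$

$$\Lambda_k^+(v):=\sup_{v<w<1}\min\{T_k(v,w),\ \Lambda_{k+1}^+(w)-D_{k+1}(w-)\}.$$

Taking the suprema in (7) one at a time gives $\pi_m^*=\Lambda_m^-(1)$ and

$$\pi_k^*=\sup_{0<w<1}\min\{\Lambda_k^-(w),\ \Lambda_{k+1}^+(w)-D_{k+1}(w-)\}\qquad(k<m).$$

Since $T_k(v,w)$ is nonincreasing in $v$ and nondecreasing in $w$, each step locates the crossing of a nondecreasing and a nonincreasing function.

### 3.3 Closed-Form Solution

We call $k\in\{1,\dots,m\}$ a *pivot* if $H_{k-1}$ is nonincreasing and $H_k$ is nondecreasing. As every $D_l$ is nondecreasing, $H_j$ is then nonincreasing for all $j<k$ and nondecreasing for all $j\ge k$. Write $a_j:=a(\tau_j)$ and $b_j:=b(\tau_j)$.

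**Proposition 3.4** *Under Assumptions 2.1 and 2.2, suppose that $k$ is a pivot. Then $\phi_\beta$ is minimized by*

$$x_i^*=d_i(a_j)\quad(i\in N_j,\ j<k),\qquad x_i^*=d_i(b_j)\quad(i\in N_j,\ j>k),$$

*together with any split of*

$$y_k^*=H_k(b_k)-H_{k-1}(a_k),\tag{9}$$

*which lies in $[D_k(a_k),D_k(b_k)]$. The minimal CVaR is*

$$\frac1{1-\beta}\Big(\sum_{j=0}^{k-1}\int_{a_j}^{a_{j+1}}H_j+\sum_{j=k}^m\int_{b_j}^{b_{j+1}}H_j\Big).$$

**Proof.** Since $k$ is a pivot,

$$y_k^*-D_k(a_k)=H_k(b_k)-H_k(a_k)\ge0,\qquad y_k^*-D_k(b_k)=H_{k-1}(b_k)-H_{k-1}(a_k)\le0 .$$

So some $v_k\in[a_k,b_k]$ satisfies $D_k(v_k-)\le y_k^*\le D_k(v_k+)$. Complete it to a cut by $v_j:=a_j$ for $j<k$ and $v_j:=b_j$ for $j>k$. Define $\boldsymbol\pi$ by

$$\pi_{k-1}:=H_{k-1}(a_k),\qquad\pi_k:=H_k(b_k),\qquad y_j:=D_j(v_j)\quad(j\ne k).$$

The last condition of (6) holds, so $Y_{\boldsymbol\pi}=H_j-\pi_j$ on $(v_j,v_{j+1})$. With (5), this gives $Y_{\boldsymbol\pi}=\max\{Y^-,Y^+\}$ almost everywhere, where

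$$Y^-:=\max_{j<k}(H_j-\pi_j),\qquad Y^+:=\max_{j\ge k}(H_j-\pi_j).$$

The function $Y^-$ is nonincreasing, and $Y^+$ is nondecreasing. For $j<k$,

$$H_j(a_k)-\pi_j=-\sum_{j<l<k}\big(D_l(a_k)-D_l(a_l)\big)\le0,$$

with equality for $j=k-1$. Hence $Y^-(a_k)=0$, and in the same way $Y^+(b_k)=0$. It follows that, almost everywhere, $Y_{\boldsymbol\pi}\le0$ on $(a_k,b_k)$ and $Y_{\boldsymbol\pi}\ge0$ outside it.

Let $\zeta$ be $0$ on $(a_k,b_k)$ and $1/(1-\beta)$ outside. Then $\zeta\in\partial u(Y_{\boldsymbol\pi})$ almost everywhere, and $\int_0^{v_j}\zeta=\tau_j$ for all $j$. So (6) holds and the order is optimal. Finally, $u(Y_{\boldsymbol\pi})=\zeta Y_{\boldsymbol\pi}$ almost everywhere, so $\Psi(\boldsymbol\pi)=\sum_j\int_{v_j}^{v_{j+1}}\zeta H_j$, which is the stated value. □

If $m=1$, then $k=1$ is a pivot for any marginals. For one product, (9) reads $Wx^*=B\,d(b_1)+A\,d(a_1)$, which is (2). A pivot also exists for any prices when the marginals belong to one location–scale family, such as the normal, uniform or exponential family.

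**Corollary 3.5** *Under Assumption 2.1, let $\xi_i=\mu_i+\sigma_i\eta$, where $\sigma_i>0$ and $\eta$ is integrable with quantile function $G^{-1}$. Put*

$$h_j:=\sum_{l\le j}\sum_{i\in N_l}B_i\sigma_i-\sum_{l>j}\sum_{i\in N_l}A_i\sigma_i,\qquad k:=\min\{j\ge1\mid h_j\ge0\}.$$

*Then $\phi_\beta$ is minimized by $x_i^*=\mu_i+\sigma_iz_j$ for $i\in N_j$, where*

$$z_j=\begin{cases}G^{-1}(a_j)&j<k,\\[4pt] \dfrac{-h_{k-1}\,G^{-1}(a_k)+h_k\,G^{-1}(b_k)}{h_k-h_{k-1}}&j=k,\\[8pt] G^{-1}(b_j)&j>k.\end{cases}\tag{10}$$

**Proof.** Each $H_j$ equals $h_jG^{-1}$ plus a constant. The $h_j$ increase strictly, and $h_0\le0\le h_m$. So $k$ is a pivot. The stated orders of class $k$ form a split of (9). □

### 3.4 Sensitivity Analysis and Examples

**a) Risk aversion.** The pivot does not depend on $\beta$, and in Corollary 3.5 it does not depend on $G$ either. As $\beta$ grows, the orders of all classes below the pivot are nonincreasing, and those of all classes above it are nondecreasing. For one product, [11] finds that the direction of this effect depends on the shape of the distribution. In Corollary 3.5, such dependence remains only in the pivot class.

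**b) Demand distributions.** Suppose that each $d_i$ is replaced by a nondecreasing function within uniform distance $\delta_i$ of it. Every $T_j$ and every $\Gamma_{kj}$ then moves by at most $\sum_iW_i\delta_i$. By (7), each $y_k^*$ moves by at most $4\sum_iW_i\delta_i$. This bound needs no pivot and no density, and it does not depend on $\beta$ or $u$.

**c) The products interact.** Take the total cost, $\beta=0.8$, and three products with $(E_i,U_i)=(3,1),(2,2),(1,3)$. Let their common demand be uniform on $[0,100]$. The pivot is $k=2$, and we obtain the following values.

| Rule | Orders | CVaR |
|---|---|---|
| (2), applied to each product | $(25,50,75)$ | $220$ |
| (10) | $(5,50,95)$ | $185$ |

**d) The pivot condition cannot be dropped.** Take the total cost, $\beta=1/2$, and $(E_i,U_i)=(2,1),(1,2)$. Let the demands $(0,0)$, $(1,0)$ and $(1,1)$ be equally likely. Then $H_1=d_1-d_2$ is not monotone, so there is no pivot.

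The suprema in (7) are attained at $(v_1,v_2)=(1/3,2/3)$. They give $\boldsymbol\pi^*=(0,1,3)$ and $\mathbf x^*=(1/3,2/3)$. This optimum is unique. Indeed, the expected cost attains its minimum $4/3$ exactly on $[0,1]^2$, and $\mathbf x^*$ is the only point of this square at which the cost is constant. Neither product orders a value that its demand can take, whereas in Proposition 3.4 one of them would.

## 4 Mean-CVaR Models and Noisy Demand

### 4.1 Unconstrained Mean-CVaR Models for Multiple Products

Let $\lambda>0$. The expected net loss and the expected total cost differ by a constant. So the two mean-risk models of [11, Section 4.1], written for $n$ products, both take the form

$$\underset{\mathbf x}{\text{minimize}}\quad\mathbb E\,\mathcal L(\mathbf x,\boldsymbol\xi)+\lambda\phi_\beta(\mathbf x).\tag{11}$$

After division by $1+\lambda$, this is (4) with

$$u(z)=\frac{1}{1+\lambda}\Big(z+\frac{\lambda}{1-\beta}[z]^+\Big).$$

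Proposition 3.3 therefore solves it for arbitrary integrable marginals.

When a pivot $k$ exists, one scalar is enough. Put $\kappa:=(1+\lambda)/(1+\lambda/(1-\beta))$. For $\theta\in[0,1]$, define

$$v_j(\theta):=\operatorname{median}\{\kappa\tau_j,\ \ \tau_j+\lambda(\tau_j-\theta),\ \ 1-\kappa(1-\tau_j)\},\qquad P_j(\theta):=\sum_{l=1}^jD_l(v_l(\theta)),$$

$$Y_\theta^-:=\max_{j<k}\{H_j-P_j(\theta)\},\qquad Y_\theta^+:=\max_{j\ge k}\{H_j-P_j(\theta)\}.$$

For a continuous function $\Delta$ on $(0,1)$, a *balance point* is any zero of $\Delta$. If there is no zero, it is $0$ when $\Delta>0$ and $1$ when $\Delta<0$.

**Proposition 4.1** *Under Assumptions 2.1 and 2.2, suppose that $k$ is a pivot and all $d_i$ are continuous. Then $\Delta(\theta):=Y_\theta^+(b(\theta))-Y_\theta^-(a(\theta))$ is continuous and nondecreasing on $(0,1)$. For any balance point $\theta^*$, the orders $x_i^*=d_i(v_j(\theta^*))$, $i\in N_j$, solve (11).*

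**Proof.** We can write

$$\Delta(\theta)=\max_{j\ge k}\min_{j'<k}\Big\{H_j(b(\theta))-H_{j'}(a(\theta))-\sum_{j'<l\le j}D_l(v_l(\theta))\Big\}.$$

Each expression in braces is continuous and nondecreasing in $\theta$, which proves the first claim.

Write $a=a(\theta^*)$ and $b=b(\theta^*)$. Let $\zeta$ equal $1/(1+\lambda)$ on $(a,b)$ and $1/\kappa$ outside. These are the two slopes of $u$. Integration gives

$$\int_0^v\zeta=\operatorname{median}\Big\{\frac v\kappa,\ \frac{v+\lambda\theta^*}{1+\lambda},\ 1-\frac{1-v}\kappa\Big\},$$

which equals $\tau_j$ at $v=v_j(\theta^*)$ and equals $1$ at $v=1$. Put $y_j:=D_j(v_j(\theta^*))$. As in Proposition 3.4, $Y_{\boldsymbol\pi}=\max\{Y_{\theta^*}^-,Y_{\theta^*}^+\}-\pi_0$. By Lemma 3.2, it remains to choose $\pi_0$ so that $Y_{\boldsymbol\pi}\le0$ on $(a,b)$ and $Y_{\boldsymbol\pi}\ge0$ outside.

If $\Delta(\theta^*)=0$, take $\pi_0:=Y_{\theta^*}^-(a)=Y_{\theta^*}^+(b)$ and use the monotonicity of $Y_{\theta^*}^\pm$.

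If $\Delta>0$ throughout, then $(a,b)=(0,\beta)$, and we take $\pi_0:=Y_0^+(\beta)$. For any $v>0$ and all small $\theta$,

$$Y_\theta^-(v)\le Y_\theta^-(a(\theta))<Y_\theta^+(b(\theta)).$$

Letting $\theta\downarrow0$ gives $Y_0^-\le\pi_0$ on $(0,1)$, and the required signs follow. The case $\Delta<0$ is symmetric. □

### 4.2 Product-Specific Noise

We now replace Assumption 2.2 by the linear factor model

$$\xi_i=\sigma_i\eta+\varepsilon_i,\qquad\sigma_i\in\mathbb R,\tag{12}$$

under the following conditions.

- The variables $\eta,\varepsilon_1,\dots,\varepsilon_n$ are independent.
- The factor $\eta=G^{-1}(R)$ is integrable, and $G^{-1}$ is continuous and strictly increasing.
- Each $\varepsilon_i$ has finite variance, and its support is an unbounded interval.

For $\theta\in[0,1]$, let $\mathcal T_\theta$ be the event $R\notin(a(\theta),b(\theta))$, which has probability $1-\beta$. Define

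$$x_i(\theta):=\text{the }(U_i/W_i)\text{-quantile of }\xi_i\text{ given }\mathcal T_\theta,\qquad \ell_\theta(z):=\mathbb E\,\mathcal L(\mathbf x(\theta),\boldsymbol\sigma z+\boldsymbol\varepsilon).$$

The conditional law of $\xi_i$ has an interval as its support and is continuous in $\theta$ in total variation. Hence $x_i(\theta)$ is unique and continuous in $\theta$.

Let $\theta^*$ be a balance point of

$$\Delta(\theta):=\ell_\theta\big(G^{-1}(b(\theta))\big)-\ell_\theta\big(G^{-1}(a(\theta))\big),$$

and write $\ell:=\ell_{\theta^*}$. Put $\alpha^*:=\ell(G^{-1}(b(\theta^*)))$ if $\theta^*<1$, and $\alpha^*:=\ell(G^{-1}(1-\beta))$ if $\theta^*=1$. Finally, with $C_i:=\max\{A_i,B_i\}$, let

$$K:=\sum_{i\in N}C_i^2\operatorname{Var}\varepsilon_i,\qquad\omega:=\sup_{t>0}\frac{\mathbb P\{|\ell(\eta)-\alpha^*|\le t\}}t\in(0,\infty].$$

**Proposition 4.2** *Under Assumption 2.1 and the above conditions on (12),*

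$$\phi_\beta(\mathbf x(\theta^*))-\inf_{\mathbf x}\phi_\beta(\mathbf x)\le\frac{\min\{\sqrt K,\ \omega K\}}{2(1-\beta)} .$$

**Proof.** We first show that $\ell(\eta)\ge\alpha^*$ on $\mathcal T_{\theta^*}$ and $\ell(\eta)\le\alpha^*$ off it, almost surely. If $\Delta(\theta^*)=0$, this follows from the convexity of $\ell$. If $\Delta>0$ throughout, take $0<v<\beta<v'<1$. For small $\theta$, convexity gives

$$\ell_\theta(G^{-1}(v))\le\ell_\theta\big(G^{-1}(b(\theta))\big)\le\ell_\theta(G^{-1}(v')),$$

and we let $\theta\downarrow0$. The case $\Delta<0$ is symmetric. Consequently,

$$\psi:=\mathbb E[\ell(\eta)\mid\mathcal T_{\theta^*}]=\alpha^*+\frac1{1-\beta}\mathbb E[\ell(\eta)-\alpha^*]^+ .$$

By (3), the CVaR is at least the conditional mean on any event of probability $1-\beta$. Moreover, $\mathbf x(\theta^*)$ is the classical news-vendor solution given $\mathcal T_{\theta^*}$. So, for every $\mathbf x$,

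$$\phi_\beta(\mathbf x)\ge\mathbb E[\mathcal L(\mathbf x,\boldsymbol\xi)\mid\mathcal T_{\theta^*}]\ge\psi .\tag{13}$$

For the upper bound, put $M_z:=\mathcal L(\mathbf x(\theta^*),\boldsymbol\sigma z+\boldsymbol\varepsilon)-\ell(z)$, which has mean zero. Taking $\alpha=\alpha^*$ in (3) gives $\phi_\beta(\mathbf x(\theta^*))-\psi\le\mathbb EJ(\eta)/(1-\beta)$, where

$$J(z):=\mathbb E[\ell(z)-\alpha^*+M_z]^+-[\ell(z)-\alpha^*]^+=\mathbb E\big[\pm M_z-|\ell(z)-\alpha^*|\big]^+ .$$

The sign is $+$ if $\ell(z)\le\alpha^*$ and $-$ otherwise. The $i$-th term of (1) is $C_i$-Lipschitz in $\xi_i$, so $\operatorname{Var}M_z\le K$. Hence $J(z)\le\mathbb E|M_z|/2\le\sqrt K/2$.

For the second bound, we use symmetrization and contraction [12]. Let $\boldsymbol\varepsilon'$ be an independent copy of $\boldsymbol\varepsilon$. Let $\delta_i$ be the difference between the losses of product $i$ at $\sigma_iz+\varepsilon_i$ and at $\sigma_iz+\varepsilon_i'$. The $\delta_i$ are independent and symmetric, and $|\delta_i|\le C_i|\varepsilon_i-\varepsilon_i'|$. For every convex Lipschitz function $g$,

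$$\mathbb E\,g(\pm M_z)\le\mathbb E\,g\Big(\sum_i\delta_i\Big)\le\mathbb E\,g(S),\qquad S:=\sum_iC_i(\varepsilon_i-\varepsilon_i').$$

The first inequality is Jensen's. The second follows one term at a time, because $g(c+t)+g(c-t)$ is nondecreasing in $t\ge0$.

The variable $S$ is symmetric and independent of $\eta$, and $\mathbb ES^2=2K$. Therefore

$$\mathbb EJ(\eta)\le\int_0^\infty\mathbb P\{|\ell(\eta)-\alpha^*|<t\}\,\mathbb P\{S>t\}\,dt\le\omega\int_0^\infty t\,\mathbb P\{S>t\}\,dt=\frac{\omega K}2 .$$

Together with (13), this proves the claim. □

**Corollary 4.3** *Suppose in addition that $\eta$ has a bounded density, that every $\varepsilon_i$ has support $\mathbb R$, and that $\boldsymbol\sigma\ne\mathbf 0$. Replace each product by $\nu$ copies with independent noises. If every copy of product $i$ orders $x_i(\theta^*)$, the excess CVaR is bounded uniformly in $\nu$. If the copies use any other fixed vector $\mathbf x$, the excess CVaR grows at least linearly in $\nu$.*

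**Proof.** The function $\ell$ is strictly convex and is at most $\alpha^*$ on a nondegenerate interval, so $\alpha^*>\inf\ell$. Thus $\ell$ meets the level $\alpha^*$ at most twice, each time with nonzero slope. The set $\{|\ell-\alpha^*|\le t\}$ therefore has measure $O(t)$ as $t\downarrow0$, and $\omega<\infty$.

Replication leaves $\mathbf x(\cdot)$ and $\theta^*$ unchanged. It multiplies $\ell$, $\alpha^*$, $\psi$ and $K$ by $\nu$, and it divides $\omega$ by $\nu$. So $\omega K$ is unchanged, which proves the first claim. The proof above also bounds the minimal CVaR by $\nu\psi$ plus a constant.

For $\mathbf x\ne\mathbf x(\theta^*)$, the second inequality in (13) is strict, because the conditional quantiles are unique. The CVaR of the replicated order is then at least $\nu(\psi+\delta)$ for a fixed $\delta>0$. □

For independent demands ($\boldsymbol\sigma=\mathbf 0$), $\mathbf x(\theta^*)$ is the risk-neutral order, in agreement with [7]. With a common factor, Corollary 4.3 shows that the risk-neutral order is not asymptotically optimal unless it happens to equal $\mathbf x(\theta^*)$.

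## 5 Concluding Remarks

We have extended the two-quantile solution of the CVaR news-vendor problem to any number of products whose demands are monotone in one factor. The solution is the max–min formula (7) in general, and it is a closed form when a pivot exists. In the latter case, the average of two quantiles survives only in the pivot class, while every other product moves into one tail of its own distribution.

Two limitations remain. First, we have no exact formula for arbitrary dependence, and Section 4.2 gives only an error bound. Second, the orders are unconstrained. Pricing linear constraints by Lagrange multipliers shifts $E_i$ and $U_i$ in opposite directions, so our formulas apply to the Lagrangian as long as both stay positive. However, we have no formula for the multipliers.
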